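# Ridge Regression with All but a Few Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Ridge regression when the learner must leave $h$ of the $d$ attributes of each training example unobserved, and may choose which. We determine the distribution-free sample complexity for all $1\le h\le d-2$ and all accuracies $\varepsilon$, up to factors polylogarithmic in $d$ and independent of $\varepsilon$.

Omitting a single attribute already rules out the $d/\varepsilon$ rate of full information. At high accuracy the number of examples is proportional to $1/\varepsilon^2$, with a coefficient that has three phases. It is $h/d^2$ for $h\le d^{1/2}$, then $h^5/d^4$ for $h\le d^{2/3}$, and then $h^2/(d(d-h))$. The upper bounds are attained in polynomial time, and the lower bounds hold for fully adaptive learners.

## 1. Introduction

A clinic that fits a diagnostic model may be unable to run every test on every volunteer. The limited attribute observation (LAO) model captures this by letting the learner read only $k$ of the $d$ attributes of each training example. Hazan and Koren (2012) showed that $O(d/(k\varepsilon^2))$ examples then suffice for $\varepsilon$-accurate Ridge regression, and that this is optimal when $\varepsilon=\Omega(1/\sqrt d)$.

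Work on this model has concentrated on $k\ll d$. For $k\ge d/2$ the bound is $O(1/\varepsilon^2)$, the dimension-free rate of full information, so the restriction appears harmless. However, a full-information learner needs only $O(d/\varepsilon)$ examples, which is far fewer at high accuracy. This leads us to ask: *what does it cost to omit just a few attributes of each example, if the learner may choose which ones?*

We answer this for every number $h=d-k$ of omitted attributes with $k\ge2$. Table 1 gives the answer at high accuracy, and Section 2 gives it for all $\varepsilon$.

| Omitted attributes | New bound | Previous upper bound |
|---|---|---|
| $1\le h\le d^{1/2}$ | $\Theta\big(h/(d^2\varepsilon^2)\big)$ | $O(1/\varepsilon^2)$ |
| $d^{1/2}\le h\le d^{2/3}$ | $\tilde\Theta\big(h^5/(d^4\varepsilon^2)\big)$ | $O(1/\varepsilon^2)$ |
| $d^{2/3}\le h\le d-2$ | $\tilde\Theta\big(h^2/(dk\varepsilon^2)\big)$ | $O\big(d/(k\varepsilon^2)\big)$ |

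*Table 1. Sample complexity as $\varepsilon\to0$. The tilde hides a factor $\log^3(2d/h)$ in the lower bound. In this limit, the best earlier lower bound we know of is the full-information bound $\Omega(d/\varepsilon)$.*

With one omitted attribute, the complexity is $d/\varepsilon+1/(d^2\varepsilon^2)$ up to a factor $\sqrt{\log d}$. Thus the fast rate survives down to $\varepsilon\approx d^{-3}$ and no further. For $k\le d/2$, the algorithm of Hazan and Koren turns out to be optimal at every accuracy. Consequently, taking $O(d/k)$ times as many examples compensates for such a budget only when $\varepsilon=\Omega(1/d)$.

The three phases have the following informal explanation. Along a unit direction $v$ in which the data barely vary, the risk is nearly linear, and its slope must be estimated to precision $\varepsilon$. Omitting a set $H$ of attributes adds noise of variance about $\|v_H\|^2/d$ to this estimate.

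- With one such direction, spread evenly over the coordinates, the variance is $h/d^2$ whichever attributes are omitted.
- With two or more, some combination of them is unusually small on $h$ coordinates. Omitting these reduces the variance to $h^3/d^4$.
- Up to about $h$ directions can be hard at once, and each needs precision $\varepsilon/\sqrt h$. Treating them one at a time costs $h^2\cdot h^3/(d^4\varepsilon^2)$ examples. Treating them together by random omission costs $h\cdot h/(d^2\varepsilon^2)$.

### 1.1. Related work

The LAO model goes back to Ben-David and Dichterman (1998), and Cesa-Bianchi et al. (2011) studied linear regression in it. The closest work is that of Hazan and Koren (2012), whose estimator of the residual we use. Kukliansky and Shamir (2015) adapt the sampling probabilities to the second moments of individual attributes, which they estimate in a first phase. We also use a first phase, but need the entire second-moment matrix. Bullins et al. (2016) show that $k=1$ does not allow arbitrary accuracy.

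Rates of order $1/\varepsilon$ are known with full information (Koren and Levy, 2015; see Shamir, 2015, for lower bounds). They are also known for sparse LAO regression under a restricted eigenvalue condition (Murata and Suzuki, 2018). Loh and Wainwright (2011) and Sportisse et al. (2020) study independently erased entries. There the learner has no choice, and complete examples occur with positive probability.

## 2. Setting and Result Statement

### 2.1. Ridge regression

Examples $(x,y)$ are drawn independently from an unknown distribution $\mathcal D$ on $\mathbb R^d\times\mathbb R$ with $\|x\|\le1$ and $|y|\le1$. Here $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices. Let
$$L(w)=\tfrac12\,\mathbb E(w^\top x-y)^2,\qquad \Sigma=\mathbb E\,xx^\top .$$
A regressor $w$ is *$\varepsilon$-accurate* if $L(w)\le\min_{\|w'\|\le1}L(w')+\varepsilon$. A common bound $B$ on $\|w\|$ and $|y|$ is handled by replacing $\varepsilon$ with $\varepsilon/B^2$.

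The learner sees all labels and at most $k=d-h$ attributes of each example, and outputs a vector in the unit ball. Each query may depend on all earlier answers, and the learner may return to earlier examples. Let $m^*=m^*(d,k,\varepsilon)$ be the least number of examples with which some learner is $\varepsilon$-accurate with probability at least $2/3$ for every $\mathcal D$.

We write $\lesssim$ and $\gtrsim$ for inequalities up to absolute constants. Our results compare $m^*$ with $N_0+N_1+N_2$, where
$$N_0=\min\Big\{\frac1{\varepsilon^2},\frac d\varepsilon\Big\},\qquad N_1=\frac{h}{d^2\varepsilon^2},\qquad N_2=\min\Big\{\frac{h^2}{dk\varepsilon^2},\ \frac{h^2}{\varepsilon}+\frac{h^5}{d^4\varepsilon^2}\Big\}.$$
The term $N_0$ is the full-information sample complexity.

### 2.2. Limitations of omitting attributes

**Theorem 2.1.** *Let $2\le k<d$, $0<\varepsilon\le1/80$ and $\Lambda=\ln(2ed/h)$. Then*
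$$m^*\gtrsim N_0+N_1+N_2/\Lambda^3 .$$
*If $h\ge d^{2/3+\eta}$ for some $0<\eta<1/3$, then also $m^*\gtrsim\eta^2h^2/(dk\varepsilon^2)$.*

The proof is in Appendix B.

### 2.3. Algorithmic results

**Theorem 2.2.** *Let $2\le k<d$ and $0<\varepsilon\le1$. Then*
$$m^*\lesssim\sqrt{\ln d}\,(N_0+N_1+N_2),$$
*and*
$$\limsup_{\varepsilon\to0}\ \varepsilon^2m^*\lesssim\frac h{d^2}+\min\Big\{\frac{h^2}{dk},\frac{h^5}{d^4}\Big\}.$$
*Both bounds are attained by a learner that runs in time polynomial in $d$ and $1/\varepsilon$.*

Running times refer to real arithmetic, with eigendecomposition and projection onto an ellipsoid counted as polynomial-time operations.

## 3. An Algorithm for Few Omitted Attributes

Our algorithm first learns a matrix $A$ comparable to $\Sigma+\lambda I$. It then uses $A$ to decide which attributes to omit, to estimate $x$ from the remaining ones, and to precondition stochastic gradient descent.

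For $H\subseteq[d]$, let $Q_H$ be the orthogonal projection onto
$$\{A^{1/2}c:\ c_j=0\text{ for all }j\in H\}.$$
We have $Q_HA^{-1/2}e_j=0$ for $j\in H$. Hence $Q_HA^{-1/2}x$ can be computed without the attributes in $H$.

A *design* is a distribution $\pi$ over sets $H$ of size $\ell=h+1$, and its matrix is $M=\mathbb E_{H\sim\pi}Q_H$. Omitting $h+1$ attributes leaves one query for estimating the residual $w^\top x-y$. We write $\|z\|_A^2=z^\top Az$.

**Algorithm 1.** *Parameters: $0<\varepsilon\le\lambda\le1/d$.*

1. Compute $A$ by Lemma 3.2. Unless $A\succeq\lambda I$ and $\operatorname{tr}A\le6$, return $0$.
2. Compute a design $\pi$ and its matrix $M$ by Lemma 3.4.
3. Set $\mu=\varepsilon/(3\lambda)$, $T=\lceil600\lambda\operatorname{tr}(M^{-1})/\varepsilon^2\rceil$ and $w_1=0$.
4. For $t=1,\dots,T$, on a fresh example $(x,y)$:
   - Draw $H\sim\pi$, observe the attributes outside $H$, and set $\hat x=A^{1/2}M^{-1}Q_HA^{-1/2}x$.
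   - Independently draw $j$ with probability $w_t[j]^2/\|w_t\|^2$, observe $x_j$, and set $\phi=\|w_t\|^2x_j/w_t[j]-y$. If $w_t=0$, set $\phi=-y$.
   - Set $g_t=\phi\,\hat x+\varepsilon w_t$.
   - Let $w_{t+1}$ be the point of the unit ball nearest in $\|\cdot\|_A$ to $w_t-\frac{2}{\mu(t+1)}A^{-1}g_t$.
5. Return $\bar w=\frac2{T(T+1)}\sum_{t=1}^Tt\,w_t$.

**Theorem 3.1.** *Let $1\le h\le d/16$ and $0<\varepsilon\le\lambda\le1/d$. Algorithm 1 observes at most $k$ attributes per example and is $\varepsilon$-accurate with probability at least $2/3$. The number of examples it uses is*
$$O\left(\frac{h\ln d}{d^2\lambda^2}+\frac1{\varepsilon^2}\Big(d\lambda+\frac h{d^2}+\min\Big\{\frac{h^2}{d^2},\ h^2\lambda+\frac{h^5}{d^4}\Big\}\Big)\right).$$

### 3.1. Analysis

We use four lemmas, all stated under the assumptions of Theorem 3.1 and proved in Appendix A. The first supplies the preconditioner.

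**Lemma 3.2.** *From $O\big((\frac1\lambda+\frac h{d^2\lambda^2})\ln d\big)$ examples, observing $k$ attributes of each, one can compute a symmetric matrix $A$ such that with probability at least $9/10$,*
$$\Sigma+\lambda I\preceq A\preceq3(\Sigma+\lambda I).\tag{1}$$

Since $\operatorname{tr}\Sigma\le1$ and $d\lambda\le1$, (1) implies $A\succeq\lambda I$ and $\operatorname{tr}A\le6$. The next two lemmas use only these two properties of $A$. For a suitable absolute constant $C$, put
$$\kappa_1=1+\frac{C\ell}{d^2\lambda},\qquad\kappa_2=1+\frac{C\ell^3}{d^4\lambda}.$$

The following lemma says how much of a given subspace can be kept visible. It is the source of the three phases.

**Lemma 3.3.** *Given an orthogonal projection $\Pi$ of rank $r\ge1$, one can find in polynomial time a set $H$ of size $\ell$ with*
$$\operatorname{tr}(\Pi Q_H)\ge q_r:=\max\Big\{r-\ell,\ \frac r{\kappa_1},\ \frac{\mathbf 1[r\ge2]}{\kappa_2}\Big\}.$$

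We combine these sets into one design that serves all directions. The method is the vertex-direction algorithm of optimal experimental design (Fedorov, 1972).

**Lemma 3.4.** *In time polynomial in $d$ and $1/\lambda$ one can find a design whose matrix is invertible and satisfies*
$$\operatorname{tr}(M^{-1})\lesssim d+\frac h{d^2\lambda}+\min\Big\{\frac{h^2}{d^2\lambda},\ h^2+\frac{h^5}{d^4\lambda}\Big\}.$$

This trace controls the second moment of the gradient estimates. Let $F(w)=L(w)+\frac\varepsilon2\|w\|^2$, and let $\mathbb E_t$ denote expectation given everything before step $t$.

**Lemma 3.5.** *If (1) holds, then $\mathbb E_t\,g_t=\nabla F(w_t)$ and $\mathbb E_t\|g_t\|_{A^{-1}}^2\le10\operatorname{tr}(M^{-1})$.*

**Proof of Theorem 3.1.** Each iteration observes at most $d-\ell+1=k$ attributes. Assume that (1) holds. Then
$$\nabla^2F=\Sigma+\varepsilon I\succeq\frac\varepsilon\lambda(\Sigma+\lambda I)\succeq\mu A .$$

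We use the following result of Lacoste-Julien et al. (2012). Run projected stochastic gradient descent on a $\mu$-strongly convex function, with steps $2/(\mu(t+1))$ and unbiased gradients of second moment at most $G^2$. Then the average of the iterates with weights proportional to $t$ has expected suboptimality at most $2G^2/(\mu(T+1))$.

Apply this in the variable $A^{1/2}w$. By Lemma 3.5,
$$\mathbb E\,F(\bar w)-\min_{\|w\|\le1}F(w)\le\frac{20\operatorname{tr}(M^{-1})}{\mu T}\le\frac\varepsilon{10}.$$
By Markov's inequality, the suboptimality is at most $\varepsilon/2$ with probability at least $4/5$. In that case $\bar w$ is $\varepsilon$-accurate, because $0\le F-L\le\varepsilon/2$ on the unit ball. The total failure probability is at most $1/10+1/5<1/3$.

The number of examples follows from Lemmas 3.2 and 3.4, since $(\ln d)/\lambda\le d\lambda/\varepsilon^2$. ∎

**Proof of Theorem 2.2.** For $k\ge2$, the AERR algorithm of Hazan and Koren (2012, Theorem 3.1) has expected excess risk $O(\sqrt{d/(km)})$ after $m$ examples. Hence $m^*\lesssim d/(k\varepsilon^2)$. If $h>d/16$, this is $O(N_2)$ and gives both claims. If $h\le d/16$ and $\varepsilon>1/d$, it is $O(N_0)$.

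In the remaining case, apply Theorem 3.1 with $\lambda=\min\{1/d,\varepsilon\sqrt{\ln d}\}$. Its first term equals either $N_1$ or $h\ln d\le d/\varepsilon$. Its other terms sum to $O(\sqrt{\ln d}\,(N_0+N_1+N_2))$. Since $\lambda\to0$ as $\varepsilon\to0$, the second claim follows as well. ∎

## 4. Conclusions and Open Questions

We have determined the sample complexity of LAO Ridge regression for every budget $k\ge2$, up to factors polylogarithmic in the dimension. Every budget below $d$ eventually forces the rate $1/\varepsilon^2$. For few omitted attributes, the coefficient of this rate is smaller than in the previous upper bound by a factor of up to $d^2$.

Two logarithmic gaps remain. The factor $\sqrt{\ln d}$ comes from learning the preconditioner and disappears at high accuracy. The factor $\Lambda^3$ comes from using a random subspace in the lower bound, and we do not know whether a structured subspace removes it. It is also open whether the same rates are attainable in time linear in $d$ per example, and what the phases are for the Lasso.

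## References

- S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *JCSS*, 1998.
- B. Bullins, E. Hazan and T. Koren. The limits of learning with missing data. *NIPS*, 2016.
- N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Efficient learning with partially observed attributes. *JMLR*, 2011.
- V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.
- M. Fickus and D. Mixon. Numerically erasure-robust frames. *Linear Algebra Appl.*, 2012.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- E. Hazan and T. Koren. Linear regression with limited observation. *ICML*, 2012.
- T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. *NIPS*, 2015.
- D. Kukliansky and O. Shamir. Attribute efficient linear regression with distribution-dependent sampling. *ICML*, 2015.
- S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
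- P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with non-convexity. *NIPS*, 2011.
- X. Lyu and K. Talwar. Fingerprinting codes meet geometry. *STOC*, 2025.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- T. Murata and T. Suzuki. Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. *NeurIPS*, 2018.
- O. Shamir. The sample complexity of learning linear predictors with the squared loss. *JMLR*, 2015.
- A. Sportisse, C. Boyer, A. Dieuleveut and J. Josse. Debiasing averaged stochastic gradient descent to handle missing values. *NeurIPS*, 2020.
- S. Szarek. Condition numbers of random matrices. *J. Complexity*, 1991.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

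## A. Proofs

We will use the following *random mask*. Given $G\subseteq[d]$ of size $D$, let $H$ be a uniformly random subset of $G$ of a fixed positive size, with $\rho=|H|/D\le1/2$. Set
$$\omega_j=1\quad(j\notin G),\qquad\omega_j=\frac{\mathbf 1[j\notin H]}{1-\rho}\quad(j\in G).$$
Then $\mathbb E\,\omega=\mathbf 1$. On the coordinates in $G$, the covariance of $\omega$ is
$$\frac\rho{1-\rho}\cdot\frac D{D-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}D\Big)\preceq4\rho I .$$
Writing $\circ$ for the entrywise product, we get for every fixed vector $v$
$$\mathbb E[\omega\circ v]=v,\qquad\operatorname{Cov}(\omega\circ v)\preceq4\rho\sum_{j\in G}v_j^2\,e_je_j^\top.\tag{2}$$

### A.1. Proof of Lemma 3.2

**Finding attributes with small second moments.** Observe the first $k$ attributes of $n_0=\lceil d\ln(20d)\rceil$ examples. Let $G$ consist of those $j\le k$ for which the empirical mean of $x_j^2$ is at most $4/d$. These means sum to at most $1$, so $D=|G|\ge k-d/4\ge d/2$.

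By the Chernoff bound, an index with $\Sigma_{jj}>8/d$ enters $G$ with probability at most $e^{-n_0/d}$. So with probability at least $19/20$, every $j\in G$ has $\Sigma_{jj}\le8/d$. Assume this from now on.

**Estimating $\Sigma$.** On each further example, omit a uniformly random $h$-subset of $G$. Then $\rho\le2h/d\le1/8$. Let $\tilde x=\omega\circ x$, so that $\|\tilde x\|^2\le2$, and let $\tilde x_G$ be $\tilde x$ with the coordinates outside $G$ set to zero. Define
$$Z=\tilde x\tilde x^\top+\nu\,\tilde x_G\tilde x_G^\top-\Delta,\qquad\nu=\frac h{D(D-h-1)},\qquad\Delta=(\rho+\nu)\sum_{j\in G}\tilde x_j^2\,e_je_j^\top .$$
For distinct $i,j\in G$ we have $\mathbb E\,\omega_i\omega_j=1/(1+\nu)$ and $\mathbb E\,\omega_j^2=1/(1-\rho)$. Hence $\mathbb EZ=\Sigma$. This is the usual inverse-probability estimator, as in Loh and Wainwright (2011). Note that $\nu\le\rho$ and $\nu\lesssim h/d^2$.

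Let $S=\Sigma+\lambda I$, and write $Y=S^{-1/2}ZS^{-1/2}=Y_1+Y_2+Y_3$ according to the three terms of $Z$. Each term has norm $O(1/\lambda)$. We bound their second moments separately.

- We have $Y_1^2\preceq(2/\lambda)Y_1$, and (2) gives $\mathbb E\,\tilde x\tilde x^\top\preceq\Sigma+(32\rho/d)I$. Hence $\|\mathbb EY_1^2\|\lesssim1/\lambda+h/(d^2\lambda^2)$.
- We have $\|Y_2\|^2\le4\nu^2/\lambda^2\lesssim h/(d^2\lambda^2)$.
- We have $Y_3^2\preceq\lambda^{-1}S^{-1/2}\Delta^2S^{-1/2}$. Also $\|\mathbb E\Delta^2\|\lesssim\rho^2/d$, because $\mathbb Ex_j^4\le\Sigma_{jj}\le8/d$ on $G$. Hence $\|\mathbb EY_3^2\|\lesssim h/(d^2\lambda^2)$.

Since $Y^2\preceq3(Y_1^2+Y_2^2+Y_3^2)$, we obtain
$$\sigma^2:=\|\mathbb E(Y-\mathbb EY)^2\|\lesssim\frac1\lambda+\frac h{d^2\lambda^2},$$
and $\|Y-\mathbb EY\|\le b$ for some $b\lesssim1/\lambda$.

By the matrix Bernstein inequality (Tropp, 2012), the average of $n$ independent copies of $Y$ is farther than $1/2$ from its mean with probability at most $2d\exp\big(-\frac{n/8}{\sigma^2+b/6}\big)$. This is at most $1/20$ for some $n$ of the order stated in the lemma. Outside this event, the average $\hat\Sigma$ of the copies of $Z$ satisfies $-S/2\preceq\hat\Sigma-\Sigma\preceq S/2$. Then $A=2(\hat\Sigma+\lambda I)$ satisfies (1). ∎

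### A.2. Proof of Lemma 3.3

We find one set for each of the three bounds and return the best. Since $I-Q_H$ is a projection of rank $\ell$, every $H$ achieves $r-\ell$.

For the other two bounds, take a unit vector $z$ and put $v=A^{-1/2}z$. Then $v^\top Av=1$ and $\|v\|^2\le1/\lambda$. Draw a random mask with $|H|=\ell$ on a set $G$, and let $c=\omega\circ v$. The vector $A^{1/2}c$ lies in the range of $Q_H$. Expanding $\|Q_Hz-A^{1/2}c/\kappa\|^2\ge0$ gives, for any $\kappa>0$,
$$\|Q_Hz\|^2\ge\frac2\kappa\,v^\top Ac-\frac1{\kappa^2}\,c^\top Ac.\tag{3}$$
By (2), the right-hand side has expectation at least $1/\kappa$ whenever
$$\kappa\ge1+4\rho\sum_{j\in G}A_{jj}v_j^2.\tag{4}$$

Call $j$ *light* if $A_{jj}\le12/d$. At least $d/2$ indices are light. Recall that $\ell\le2h\le d/8$.

**The bound $r/\kappa_1$.** Let $G$ be the set of light indices. Then $\rho\le2\ell/d$, so (4) holds with $\kappa=\kappa_1$ for every unit $z$. Summing (3) over an orthonormal basis of the range of $\Pi$ gives $\mathbb E\operatorname{tr}(\Pi Q_H)\ge r/\kappa_1$.

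**The bound $1/\kappa_2$ for $r\ge2$.** Let $P$ be a $d\times2$ matrix whose columns are orthonormal and lie in the range of $A^{-1/2}\Pi$. Its rows $p_j\in\mathbb R^2$ satisfy $\sum_j\|p_j\|^2=2$. So at least $d/4$ light indices have $\|p_j\|^2\le8/d$.

Divide the lines through the origin of $\mathbb R^2$ into $n=\lfloor d/(8\ell)\rfloor\ge d/(16\ell)$ sectors of equal angle. One sector contains at least $d/(4n)\ge2\ell$ of these rows. Let $G$ consist of $2\ell$ of their indices.

Let $a\in\mathbb R^2$ be a unit vector perpendicular to a line in that sector. The unit vector $Pa$ satisfies
$$(Pa)_j^2\lesssim\frac{\|p_j\|^2}{n^2}\lesssim\frac{\ell^2}{d^3}\qquad(j\in G).$$
Put $v=Pa/\|Pa\|_A$. Then $z=A^{1/2}v$ is a unit vector in the range of $\Pi$, and
$$\sum_{j\in G}A_{jj}v_j^2\lesssim\ell\cdot\frac1d\cdot\frac{\ell^2}{d^3\lambda}.$$
Thus (4) holds with $\rho=1/2$ and $\kappa=\kappa_2$, and $\mathbb E\operatorname{tr}(\Pi Q_H)\ge\mathbb E\|Q_Hz\|^2\ge1/\kappa_2$.

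In both cases, the lower bound on $\operatorname{tr}(\Pi Q_H)$ obtained from (3) is an explicit quadratic polynomial in the indicators of $H$. The method of conditional expectations finds, in polynomial time, a set on which this polynomial is at least its mean. ∎

### A.3. Proof of Lemma 3.4

Let $\Psi=\sum_{r=1}^dq_r^{-1/2}$. We construct a design with $\operatorname{tr}(M^{-1})\le4\Psi^2$.

**Initial design.** Start with the uniform distribution on two disjoint sets $H,H'$. For a unit vector $z$, write $A^{-1/2}z=c+c'$, where $c$ vanishes on $H$ and $c'$ is supported on $H$. Both $A^{1/2}c$ and $A^{1/2}c'$ have norm at most $\sqrt{6/\lambda}$. They lie in the ranges of $Q_H$ and $Q_{H'}$ respectively, so
$$1=z^\top A^{1/2}(c+c')\le\sqrt{6/\lambda}\,\big(\|Q_Hz\|+\|Q_{H'}z\|\big).$$
Hence $M\succeq(\lambda/24)I$ and $\operatorname{tr}(M^{-1})\le24d/\lambda$.

**Improvement step.** Suppose that $\Phi:=\operatorname{tr}(M^{-1})>4\Psi^2$. Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $M$, and let $\Pi_r$ project onto the first $r$ eigenvectors. Let $H_r$ be the set that Lemma 3.3 gives for $\Pi_r$. Among the $Q_{H_r}$, let $Q$ maximize $\operatorname{tr}(M^{-2}Q)$, and call the maximum $W$.

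Since $M^{-2}\succeq\mu_r^{-2}\Pi_r$, we have $W\ge q_r/\mu_r^2$ for every $r$. Therefore
$$\Phi=\sum_r\frac1{\mu_r}\le\sqrt W\,\Psi,\qquad\text{so}\qquad W\ge\frac{\Phi^2}{\Psi^2}>4\Phi .$$

The matrix $B=\Phi^{-1}M^{-1/2}QM^{-1/2}$ satisfies $0\preceq B\preceq I$, so $(I+B)^{-1}\preceq I-B/2$. It follows that
$$\operatorname{tr}\big((M+Q/\Phi)^{-1}\big)\le\Phi-\frac W{2\Phi}\le\Phi-2 .$$
Now $(M+Q/\Phi)/(1+1/\Phi)$ is the matrix of a design, and its inverse has trace at most $(1+1/\Phi)(\Phi-2)\le\Phi-1$. So after at most $24d/\lambda$ steps we have $\operatorname{tr}(M^{-1})\le4\Psi^2$.

**Bounding $\Psi$.** Split the sum into $r=1$, $2\le r\le2\ell$ and $r>2\ell$. In the last range $q_r\ge r/2$. This gives
$$\Psi\le\sqrt{\kappa_1}+\min\big\{2\sqrt{2\ell\kappa_1},\ 2\ell\sqrt{\kappa_2}\big\}+2\sqrt{2d}.$$
Thus $\Psi^2\lesssim d+\kappa_1+\min\{\ell\kappa_1,\ell^2\kappa_2\}$. The lemma follows because $\ell\le2h\le d$. ∎

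### A.4. Proof of Lemma 3.5

Given $w_t$ and $(x,y)$, the variables $\phi$ and $\hat x$ are independent. Their means are $w_t^\top x-y$ and $x$, so $g_t$ is unbiased. Under the same conditioning, $\mathbb E\phi^2\le2(\|w_t\|^2\|x\|^2+y^2)\le4$.

Since $H$ is independent of $x$ and $\Sigma\preceq A$,
$$\mathbb E\|\hat x\|_{A^{-1}}^2=\mathbb E_H\operatorname{tr}\big(M^{-1}Q_HA^{-1/2}\Sigma A^{-1/2}Q_HM^{-1}\big)\le\mathbb E_H\operatorname{tr}(M^{-1}Q_HM^{-1})=\operatorname{tr}(M^{-1}).$$
Hence $\mathbb E_t\|g_t\|_{A^{-1}}^2\le8\operatorname{tr}(M^{-1})+2\varepsilon^2/\lambda$. Finally, $\varepsilon^2/\lambda\le1\le\operatorname{tr}(M^{-1})$, because $M\preceq I$. ∎

## B. Lower Bounds

Let $V$ be a $d\times r$ matrix with orthonormal columns, and let $V_H$ consist of its rows in $H$. Write $a_1(H)\le\dots\le a_r(H)$ for the eigenvalues of $V_H^\top V_H$. We first show that learning is hard when these eigenvalues cannot be made small, and then construct such a $V$.

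### B.1. An information bound for adaptive learners

The next lemma is a variant of the van Trees inequality (Gill and Levit, 1995). The divergence theorem is used in a similar way in fingerprinting arguments (Lyu and Talwar, 2025).

**Lemma B.1.** *Let $1\le k\le d$, $0<\varepsilon\le1/80$ and $\tau=\min\{1,d\varepsilon\}$. For every $V$ as above,*
$$m^*\gtrsim\frac{r^2}{d\,\varepsilon^2\,\mathcal T},\qquad\text{where}\quad\mathcal T=\max_{|H|=h}\ \sum_{s=1}^{\min\{r,k\}}\frac1{\max\{a_s(H),\tau\}} .$$

**Proof.** *Step 1: the distributions.* Let $u\in\mathbb R^d$ have density proportional to $(1-\|u\|^2)_+^2$. It has mean zero and covariance $I/(d+6)$. Put $\gamma=20\varepsilon\le1/4$ and $\Gamma=I-(1-\tau)VV^\top$. For $\theta\in\mathbb R^r$ with $\|\theta\|\le\gamma$, let
$$x=V\theta+\tfrac12\Gamma^{1/2}u,\qquad y=1 .$$
Then $\|x\|\le1$, and
$$L(w)=\tfrac12(w^\top V\theta-1)^2+\frac{w^\top\Gamma w}{8(d+6)} .$$

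Suppose that $\|\theta\|=\gamma$, and let $w_\theta=V\theta/\gamma$. Then $\nabla L(w_\theta)=-\alpha w_\theta$, where $\alpha=\gamma(1-\gamma)-\frac\tau{4(d+6)}\ge\gamma/2$. By convexity, every $w$ in the unit ball satisfies
$$L(w)-L(w_\theta)\ge\tfrac\gamma2\,(1-w^\top w_\theta).$$
So an $\varepsilon$-accurate output $\hat w$ has $\hat w^\top w_\theta\ge0.9$. A learner that succeeds with probability $2/3$ therefore has $\mathbb E_\theta\,\hat w^\top w_\theta\ge0.6-1/3>1/4$.

Take such a learner with $m$ examples. Fix its internal randomness so that this inequality holds on average over the sphere $\|\theta\|=\gamma$. By adding queries whose answers are ignored, we may assume that it reads exactly $k$ distinct attributes of every example.

*Step 2: the density of the observations.* Let $z\in\mathbb R^{m\times k}$ record the answers, with $z_{ti}$ the $i$-th value read from example $t$. The ordered list $O_t$ of attributes read from example $t$ is a function of $z$ that does not depend on $\theta$.

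Let $K_t$ be the lower-triangular Cholesky factor of $\frac14\Gamma_{O_tO_t}$. Define
$$\zeta_t=K_t^{-1}(z_t-V_{O_t}\theta),\qquad\beta=2+h/2 .$$
Any $k$ orthonormal coordinates of $u$ have joint density $f(\zeta)\propto(1-\|\zeta\|^2)_+^\beta$. Whether the learner uses a given tuple of lists is determined by the values of the attributes in those lists. Summing over these tuples shows that $z$ has density
$$p_\theta(z)=\prod_{t=1}^m\frac{f(\zeta_t)}{\det K_t}.$$
This density is continuously differentiable in $\theta$, with uniformly bounded gradient and support. Its gradient is $p_\theta J$, where
$$J=\sum_{t,i}\frac{2\beta\,\zeta_{ti}}{1-\|\zeta_t\|^2}\,b_{ti}$$
and $b_{ti}\in\mathbb R^r$ is the $i$-th row of $K_t^{-1}V_{O_t}$.

*Step 3: the Fisher information.* Fix $\theta$. Since $K_t$ is a Cholesky factor, $b_{ti}$ is determined by the entries read before $(t,i)$. Likewise, $\zeta_{ti}$ is an increasing affine function of $z_{ti}$ whose coefficients are determined by those earlier entries.

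Thus $z\mapsto\zeta$ is a bijection. It is affine on each of finitely many measurable pieces, with Jacobian $\prod_t(\det K_t)^{-1}$. It follows that $\zeta_1,\dots,\zeta_m$ are independent with density $f$.

The cross terms in $\mathbb E\|J\|^2$ vanish. To see this, consider two distinct entries and split the expectation according to which is read later. On each part, the integrand is odd in the later entry when all other entries of $\zeta$ are held fixed.

For the diagonal terms, $b_{ti}$ does not depend on $\zeta_{ti}$. Integration by parts in $\zeta_{ti}$ gives
$$\mathbb E\,\frac{\zeta_{ti}^2\|b_{ti}\|^2}{(1-\|\zeta_t\|^2)^2}=\frac1{2(\beta-1)}\,\mathbb E\,\frac{\|b_{ti}\|^2}{1-\|\zeta_t\|^2}.$$

Let $H_t$ be the complement of $O_t$, and write $a_s=a_s(H_t)$. The matrix $V_{O_t}^\top V_{O_t}$ has eigenvalues $1-a_s$ and rank at most $k$. Hence
$$\sum_i\|b_{ti}\|^2=4\operatorname{tr}\big(V_{O_t}^\top(\Gamma_{O_tO_t})^{-1}V_{O_t}\big)=4\sum_{s=1}^{\min\{r,k\}}\frac{1-a_s}{a_s+\tau(1-a_s)}\le4\mathcal T .$$

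Finally, $\|\zeta_t\|^2$ has the $\mathrm{Beta}(k/2,\beta+1)$ distribution, so $\mathbb E(1-\|\zeta_t\|^2)^{-1}=(d+4)/(2\beta)$. Since $\beta\ge2$, these estimates give
$$\mathbb E\|J\|^2\le m\cdot\frac{2\beta^2}{\beta-1}\cdot4\mathcal T\cdot\frac{d+4}{2\beta}\le8(d+4)\,m\,\mathcal T .$$

*Step 4: conclusion.* The vector field $U(\theta)=\mathbb E_\theta V^\top\hat w$ is continuously differentiable. Since $\|\hat w\|\le1$,
$$\operatorname{div}U(\theta)=\mathbb E_\theta[J^\top V^\top\hat w]\le\sqrt{8(d+4)m\mathcal T}.$$
By the divergence theorem, the average of $U(\theta)^\top\theta/\gamma$ over the sphere equals $\gamma/r$ times the average of $\operatorname{div}U$ over the ball. With Step 1, this gives
$$\frac14\le\frac\gamma r\sqrt{8(d+4)m\mathcal T},$$
which proves the lemma. ∎

### B.2. A subspace that is hard for every omitted set

We need all the submatrices $V_H$ to be far from singular, as in the erasure-robust frames of Fickus and Mixon (2012). Here every eigenvalue must be controlled, not only the least one. The small-ball estimate in the proof is of the type established by Szarek (1991).

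Put $R=d/h$, so that $\Lambda=\ln(2eR)$.

**Lemma B.2.** *For $1\le r\le h/2$ there is a $d\times r$ matrix $V$ with orthonormal columns such that, for all $|H|=h$ and $1\le s\le r$,*
$$\frac1{a_s(H)}\lesssim R\,(2eR)^{\frac{2h}{s(h-r)}} .$$

**Proof.** Let $X$ be a $d\times r$ standard Gaussian matrix. Fix $H$ and $s$. Let $W=X_H^\top X_H$, and let $\lambda_s$ be its $s$-th smallest eigenvalue. Put $n=h-r\ge h/2$ and $q=n/2$.

Let $Z$ be an independent $r\times s$ standard Gaussian matrix. We estimate the $q$-th moment of $\det(Z^\top W^{-1}Z)$ in two ways.

First condition on $Z$. By standard facts on Wishart matrices (Muirhead, 1982, Theorems 3.2.11 and 3.2.15), the determinant is distributed as
$$\det(Z^\top Z)\Big/\prod_{i=1}^s\chi^2_{n+i},$$
with independent chi-squared factors. In turn, $\det(Z^\top Z)$ is distributed as $\prod_{i=1}^s\chi^2_{r-i+1}$.

Next condition on $W$, and let $\Pi$ project onto its first $s$ eigenvectors. Since $W^{-1}\succeq\Pi/\lambda_s$, the determinant is at least $\lambda_s^{-s}\det(Z^\top\Pi Z)$. Here $\det(Z^\top\Pi Z)$ is distributed as $\prod_{i=1}^s\chi_i^2$.

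Let $b=\mathbb E(\chi_1^2)^q$. Chi-squared variables increase stochastically with the degrees of freedom, so
$$b^s\,\mathbb E\lambda_s^{-sq}\le\big(\mathbb E(\chi_r^2)^q\cdot\mathbb E(\chi_{n+1}^2)^{-q}\big)^s .$$
The Gamma-function formula for chi-squared moments gives $\mathbb E(\chi_r^2)^q\le h^q$ and $\mathbb E(\chi_{n+1}^2)^{-q}=1/b$. With Stirling's bound, it also gives $b\ge(n/e)^q$. Therefore
$$\mathbb E\lambda_s^{-sq}\le(e^2h/n^2)^{sq}\le(4e^2/h)^{sq}.$$
By Markov's inequality,
$$\Pr\Big[\lambda_s\le\frac h{4e^2}(2eR)^{-h/(sq)}\Big]\le(2eR)^{-h}.$$

There are at most $r(eR)^h$ pairs $(H,s)$. So the probability that any of these events occurs is at most $r2^{-h}\le1/4$. Also $\mathbb E\|X\|\le\sqrt d+\sqrt r$, so $\|X\|\le4\sqrt d$ with probability at least $1/2$.

Choose $X$ with $\|X\|\le4\sqrt d$ for which none of the events occurs, and set $V=X(X^\top X)^{-1/2}$. Then $a_s(H)\ge\lambda_s/\|X\|^2$, which gives the claim. ∎

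### B.3. Proof of Theorem 2.1

It suffices to prove each term of the lower bound separately.

**The term $N_0$.** This is due to Shamir (2015) for the expected risk. To obtain it for constant success probability, let $r=\min\{d,\lfloor1/\varepsilon\rfloor\}$. Padding examples with zeros shows that $m^*(d,k,\varepsilon)\ge m^*(r,r,\varepsilon)$. Apply Lemma B.1 in dimension $r$ with $V=I$. Then $\tau=r\varepsilon$ and $\mathcal T=1/\varepsilon$, so $m^*\gtrsim r/\varepsilon\gtrsim N_0$.

**The term $N_1$.** Take $r=1$ and $V=\mathbf 1/\sqrt d$. Then $a_1(H)=h/d$ for every $H$. Hence $\mathcal T\le d/h$ and $m^*\gtrsim h/(d^2\varepsilon^2)$.

**The term $N_2$.** Suppose first that $h<2\Lambda$. Then either $h\le d/2$ or $h\le4$, and in both cases $d/k\le3$. Hence $N_2\le h^2/(dk\varepsilon^2)\le6\Lambda N_1$, and the previous bound suffices.

Otherwise let $r=\lfloor h/(2\Lambda)\rfloor\ge h/(4\Lambda)$, and take $V$ from Lemma B.2. Since $h/(h-r)\le1+1/\Lambda$,
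$$1/a_s(H)\lesssim R\,e^{2(\Lambda+1)/s}.$$
This is $O(R^3)$ for every $s$, and $O(R)$ for $s\ge\Lambda$. Using $R\min\{h,k\}\le2k$ and $1/\tau\le1+1/(d\varepsilon)$, we get
$$\mathcal T\lesssim R\min\{r,k\}+\Lambda\min\Big\{\frac1\tau,R^3\Big\}\lesssim\Lambda\Big(k+\min\Big\{\frac1{d\varepsilon},\frac{d^3}{h^3}\Big\}\Big).$$
Lemma B.1 now gives
$$m^*\gtrsim\frac{h^2}{\Lambda^3d\,\varepsilon^2}\,\min\Big\{\frac1k,\ d\varepsilon+\frac{h^3}{d^3}\Big\}=\frac{N_2}{\Lambda^3}.$$

**The case $h\ge d^{2/3+\eta}$.** If $h>d/2$, then $\Lambda=O(1)$ and the bound just proved suffices. If $h\le d/2$ and $\eta h<1$, the term $N_1$ suffices.

Otherwise take $r=\lfloor\eta h\rfloor$ in Lemma B.2, and put $E=(2eR)^{2/(1-\eta)}$. Since $R\le d^{1/3-\eta}$, we have $E\lesssim d^{2/3}\le h$. Moreover $\Lambda\le\sqrt E$, and $E^{1/s}\le e^3$ for $s\ge\Lambda$. Hence
$$\mathcal T\lesssim R\sum_{s=1}^rE^{1/s}\le R\big(E+\Lambda\sqrt E+e^3r\big)\lesssim Rh=d .$$
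Lemma B.1 gives $m^*\gtrsim\eta^2h^2/(d^2\varepsilon^2)$. Since $k\ge d/2$, this completes the proof. ∎
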